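# Discriminative clustering: On the separation needed for a link with K-means

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximizing the regularized mutual information of a softmax classifier is a standard approach to discriminative clustering. For balanced partitions, it was claimed to be equivalent to K-means, and the claim was later refuted with an example of two elongated clusters. This study determines how much of the equivalence can be recovered. We consider $K$ clusters of equal size and radius $r$, with centers at least $\Delta$ apart. K-means finds them as soon as $\Delta>8r$. We show that the mutual information is governed instead by $S=\Delta/(Kr)$. Under weak $L_2$ regularization, the worst-case fraction of points on which the two models disagree is $\exp(-\Theta(S^2))$, from a large constant $S$ up to $S$ of order $\sqrt{\log K}$, after which it is zero. The threshold for exact agreement is therefore $\Delta/r=\Theta(K\sqrt{\log K})$. We also construct planar data on which the accuracy of the posteriors tends to zero with $S$, for every convex regularizer invariant under orthogonal maps and relabeling, whatever its weight. All the results hold for both the mutual information and its alternating direction (ADM) objective.

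## 1 Introduction

Discriminative clustering trains a classifier without labels, by asking for predictions that are confident and evenly spread over the classes. The mutual information (MI) between inputs and labels expresses both requirements [1]. With softmax posteriors and an $L_2$ penalty, it gives the model of [2], and related losses are common in deep clustering [3], [4].

Jabi, Pedersoli, Mitiche and Ben Ayed [5] proposed a link between this model and K-means. Their Proposition 2 states that, for balanced partitions, maximizing the regularized MI by an alternating direction method (ADM) amounts to minimizing a soft K-means loss. Zhang and Boykov [6] observed that the argument omits the softmax normalization, and gave a counterexample with two elongated clusters. Building on [7], they also related weakly regularized entropy clustering to maximum margin clustering [8], [9]. Other weaknesses of the MI as a clustering criterion are discussed in [10], [11].

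These results do not say when the two models agree. One might expect agreement whenever the clusters are compact, of equal size and a few diameters apart. The recovery guarantees that we know for related discriminative models concern two clusters, with an entropy loss [12] or a square loss [13]. To our knowledge, the dependence on the number of clusters had not been determined.

We study global optima for fixed features, such as those of the last layer of a network. The data have $K$ equal clusters of radius $r$, with centers at least $\Delta=SKr$ apart. Our contributions are as follows.

- We prove a valid form of the link. For $S\ge23$ and weak regularization, the MI and K-means disagree on at most a fraction $e^{-S^2/3000}$ of the points. They agree exactly when $S\ge55\sqrt{\log K}$, in any dimension and for any sample size (Proposition 3).
- We show that this cannot be improved beyond the constants. For $S$ up to order $\sqrt{\log K}$, we construct data on which the MI selects an exactly balanced partition that misassigns a fraction $e^{-O(S^2)}$ of the points (Proposition 4).
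- We show that no other weight, and no other convex invariant regularizer, removes the factor $K$. On planar data with isotropic clusters, the posteriors have accuracy $O(S^{1/18})$, and their K-means loss can be $\Omega(K^2)$ times the optimum (Proposition 5).

## 2 Discriminative clustering models and K-means

### 2.1 Mutual information and its ADM version

Let $z_1,\dots,z_N\in\mathbb R^d$ be the features, with repetitions allowed, and let $K\ge2$. A classifier has scores $s_k(z)=\langle\theta_k,z\rangle+b_k$ and posteriors
$$p_k(z)=\frac{e^{s_k(z)}}{\sum_j e^{s_j(z)}}.$$
Let $P$ collect the vectors $p(z_i)$. We write $\hat p$ for their mean and $H(P)$ for their mean entropy, and use the same notation for auxiliary targets $Q$. The MI and the ADM objective of [5, Eq. (12)], with the targets optimized, are
$$I(P)=H(\hat p)-H(P),\qquad I_{\rm ADM}(P)=\max_Q\big\{H(\hat q)-H(Q)-2\,{\rm KL}(Q\|P)\big\},$$
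where KL is averaged over the points. Throughout, $J$ denotes either one. The regularized model is
$$\max_{\theta,b}\ J(P)-\lambda\|\theta\|^2,\qquad \|\theta\|^2=\sum_k\|\theta_k\|^2,\quad\lambda>0.\tag{1}$$
We allow $b_k=-\infty$ for unused labels, so that the maximum is attained.

Taking $Q=P$ shows that $I\le J\le I_{\rm ADM}$. The *deficit* $D=\log K-J$ therefore satisfies
$$\frac1N\sum_i\big(1-\|p(z_i)\|^2\big)\ \le\ D\ \le\ \log K-H(\hat p)+H(P).\tag{2}$$
The left side follows from $H(\hat q)\le\log K$ and Jensen's inequality:
$$H(q)+2\,{\rm KL}(q\|p)=\sum_kq_k\log\frac{q_k}{p_k^2}\ge-\log\|p\|^2\ge1-\|p\|^2.$$
The optimal $Q$ also gives $D\ge\log K-H(\hat q)+2\,{\rm KL}(Q\|P)$. By Pinsker's inequality, $\hat p$ tends to the uniform distribution when $D\to0$.

### 2.2 Balanced and separated data

The data consist of clusters $C_1,\dots,C_K$ of $n=N/K$ points each. Cluster $C_k$ lies within distance $r$ of a center $\mu_k$, and distinct centers are at least $\Delta$ apart. We call the data *$S$-separated* if $\Delta\ge SKr$. Rescaling the features only rescales $\lambda$, so we set $\Delta=1$.

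The accuracy of a soft assignment is
$${\rm ACC}(P)=\max_\pi\frac1N\sum_k\sum_{z\in C_k}p_{\pi(k)}(z),$$
where $\pi$ ranges over permutations. For hard assignments, this is the usual clustering accuracy.

If $r<1/8$, the clusters form the only optimal K-means partition. Statements of this kind are standard (see, e.g., [14]), and Appendix A gives a short proof. The soft K-means loss of [5] adds a constant and an entropy term of weight proportional to $\lambda$, so its minimizers tend to the same partition as $\lambda\to0$. We have $r<1/8$ in Propositions 3–5, where ACC therefore measures agreement with K-means.

### 2.3 Weak regularization

A partition $\Gamma$ is *balanced* if it has $K$ parts of $n$ points. Its multiclass hard-margin cost [15] is
$$V(\Gamma)=\min\big\{\|\theta\|^2:\ s_k(z)\ge s_j(z)+1\text{ for all }z\text{ in part }k\text{ and all }j\ne k\big\}.$$
Let $V^*$ be the cost of the partition into clusters, and let $V_{\min}$ be the least cost of a balanced partition. We call the balanced partitions attaining $V_{\min}$ *maximum margin partitions*. A cluster is *broken* by $\Gamma$ if it is not a part of $\Gamma$.

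The next statement is the margin-maximizing property of [6], [7], in the form that we need.

**Proposition 1.** *Suppose $V_{\min}<\infty$. As $\lambda\to0$, every limit point of the posteriors of maximizers of (1) is the hard assignment of a maximum margin partition.*

*Proof.* Put $g=\log(1/\lambda)$, and let the constants in this proof depend on the data. Multiplying a classifier that attains $V_{\min}$ by $g$ gives deficit $O(\lambda g)$, by (2). Every maximizer thus satisfies
$$D+\lambda\|\theta\|^2\le\lambda g^2(V_{\min}+o(1)).$$
By (2), each point has a label of posterior $1-O(\lambda g^2)$, whose score exceeds the others by $g-O(\log g)$. Since $\hat p$ tends to the uniform distribution, these labels form a balanced partition $\Gamma$ for small $\lambda$. Rescaling the classifier gives $V(\Gamma)\le V_{\min}+o(1)$. There are finitely many partitions, so eventually $V(\Gamma)=V_{\min}$. ∎

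From here on, the constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## 3 A separation that restores the link

### 3.1 Repairing a classifier

We first bound the cost of restoring the margins at a few clusters. We add tangent planes of the functions $\max(\|z-\mu_l\|,1/2)$, whose slopes stay bounded however far apart the centers are. The resulting sums of unit vectors are weighted versions of the spatial ranks of multivariate statistics [16].

**Proposition 2.** *Let the data be $2$-separated. Let $\sigma_1,\dots,\sigma_K$ be affine functions with slopes $\vartheta_k$, let $B\subseteq\{1,\dots,K\}$, and let $\eta\ge1$. Suppose that, for all $j\ne k$ and $z\in C_k$, the gap $\sigma_k(z)-\sigma_j(z)$ is at least $1$ when $j,k\notin B$, and at least $1-\eta$ otherwise. Then*
$$\sqrt{V^*}\le\|\vartheta\|+5\eta|B|\sqrt K.\tag{3}$$
*In particular, $V^*\le25K^3$.*

*Proof.* For $k\ne l$, let $\omega_{kl}$ be the unit vector along $\mu_k-\mu_l$, and put $a_{kl}(z)=\langle\omega_{kl},z-\mu_l\rangle$. Put $a_{ll}(z)=1/2$.

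Fix $z\in C_k$ and $j\ne k$. For $l\in\{j,k\}$,
$$a_{kl}(z)-a_{jl}(z)\ge\tfrac12-r\ge\tfrac14.$$
For any other $l$, with $\delta=\|\omega_{kl}-\omega_{jl}\|$,
$$a_{kl}(z)-a_{jl}(z)\ge\tfrac12\|\mu_k-\mu_l\|\,\delta^2-r\delta\ge-\tfrac12r^2.$$

Choose weights $w_l=\eta|B|/K+4\eta\,\mathbf 1[l\in B]$, which sum to $5\eta|B|$, and add $\sum_lw_la_{kl}$ to each $\sigma_k$. The gap at $z$ increases by at least
$$\tfrac14(w_j+w_k)-\tfrac52\eta|B|r^2.$$
Since $r^2\le1/(5K)$, this is nonnegative, and it is at least $\eta$ if $j$ or $k$ is in $B$. All gaps are now at least $1$. Each slope has moved by at most $5\eta|B|$, which proves (3). For the last claim, take $\sigma_k=0$, $\eta=1$ and $|B|=K$. ∎

### 3.2 Agreement with K-means

**Proposition 3.** *For $S$-separated data with $S\ge23$, every maximum margin partition breaks at most $Ke^{-S^2/3000}$ clusters. Hence the maximizers of (1) satisfy*
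$$\limsup_{\lambda\to0}\,(1-{\rm ACC})\le e^{-S^2/3000}.$$
*If $S\ge55\sqrt{\log K}$, their most probable labels give exactly the K-means partition for all sufficiently small $\lambda$.*

Breaking a cluster requires a slope of order $1/r$. We show that few slopes are so large, by a truncation argument in the style of De Giorgi and Stampacchia.

*Proof.* Take a maximum margin partition and a classifier attaining its cost $V=V_{\min}\le25K^3$. For $0\le t<S^2K^2/4$, call label $k$ *heavy* if $\|\theta_k\|^2>t$, and *light* otherwise. Let $h=h(t)$ be the number of heavy labels, and put
$$G(t)=\sum_k(\|\theta_k\|^2-t)_+.$$

No cluster contains two light labels. Indeed, points $z,z'$ with different labels $j,k$ satisfy $\langle\theta_j-\theta_k,z-z'\rangle\ge2$. For light labels within one cluster, this product is at most $4r\sqrt t<2$.

Let $B$ index the clusters that contain a point with a heavy label. The other clusters are unbroken and use $K-|B|$ light labels. Each of the remaining $|B|-h$ light labels has $n$ points, so it meets at least two clusters of $B$. No two of these labels meet the same cluster. Thus $2(|B|-h)\le|B|$, that is,
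$$|B|\le2h.\tag{4}$$

We claim that
$$G(t)\le300K^2h(t).\tag{5}$$
If $h=K$, this follows from $G\le V$. Otherwise, assign a light label $\pi(k)$ to each cluster. If $C_k$ contains a light label, take that one. If not, take the light label of highest score at an arbitrary point of $C_k$.

In both cases, $\pi(k)$ has the highest score among the light labels at some point of $C_k$. The difference of two light scores varies by at most $4r\sqrt t<2$ over $C_k$. So the functions $\sigma_k=s_{\pi(k)}$ satisfy the hypothesis of Proposition 2 with $\eta=3$.

Every light label is chosen at least once, and each of the $h$ repeated choices has squared norm at most $t$. Hence $\|\vartheta\|^2\le V-G(t)$, and (3) and (4) give
$$\sqrt V\le\sqrt{V^*}\le\sqrt{V-G(t)}+30h\sqrt K.$$
Since $\sqrt V+\sqrt{V-G(t)}\le10K^{3/2}$, this proves (5).

The function $G$ is continuous and piecewise linear with derivative $-h$. Therefore (5) yields
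$$G(t)\le25K^3e^{-t/(300K^2)}.$$
At $t=S^2K^2/5$, the number of broken clusters is at most
$$2h(t)\le\frac{4G(t/2)}t\le\frac{500}{S^2}Ke^{-S^2/3000}\le Ke^{-S^2/3000}.$$
This is less than $1$ when $S\ge55\sqrt{\log K}$. Proposition 1 gives the statements about (1). ∎

## 4 A matching construction

The clusters are bounded, so one might suspect that the Gaussian form of the error, and the factor $\sqrt{\log K}$, come from the proof. Both are necessary.

**Proposition 4.** *There are absolute constants $c_1,c_2>0$ with the following property. Whenever $1\le S\le c_1\sqrt{\log K}$, there are $S$-separated data on which every maximum margin partition has accuracy at most $1-e^{-c_2S^2}$. Hence the maximizers of (1) satisfy*
$$\liminf_{\lambda\to0}\,(1-{\rm ACC})\ge e^{-c_2S^2}.$$

We arrange most clusters along a chain with small bumps, so that the label at the tip of each bump has a large slope. Each tip cluster contains a *stray* point that is costly to classify correctly. One *collector* label can take many strays at a lower total cost. To restore the balance, each tip label takes a point from a distant *donor* cluster, which its large slope lets it do at no cost.

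*Proof.* Let $\ell=\lceil e^{cS^2}\rceil$ for a large absolute constant $c$, and let $T=\sqrt{\log\ell}$. For small enough $c_1$, we have $K\ge\ell^{12}$. Set
$$n=\ell^8,\qquad m'=\lfloor K/\ell^{11}\rfloor,\qquad m=nm',\qquad M=K-m',$$
$$a=\frac M2,\qquad r=\frac1{aT},\qquad\rho=\frac1{a\ell},\qquad\varepsilon=\frac1{K\ell^3}.$$
Then $M\ge K/2$ and $K/(2\ell^3)\le m\le K/\ell^3$. There will be $M$ chain clusters, $m$ bumps and $m'$ donors. Take orthonormal vectors $e_0,e_1,\dots,e_m,e_*,e'_1,\dots,e'_{m'}$.

**Step 1: the chain.** In $\{1,\dots,M\}$, place $m$ consecutive blocks of $2\ell-1$ indices, starting at $\lfloor M/2\rfloor$. The middle index $i_k$ of block $k$ is its *tip*. Put
$$v_i=\sqrt{\log\frac{\ell}{1+|i-i_k|}}\ e_k\quad\text{in block }k,\qquad v_i=0\quad\text{elsewhere}.$$
Since $\ell^\ell/\ell!\le e^\ell$, we have $\sum_i\|v_i\|^2\le2m\ell$. Appendix B shows that
$$\sum_{j\in X}\langle v_j,v_j-v_l\rangle\le2|X|\tag{6}$$
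for every index $l$ and every interval $X$ that begins at $l+1$ or ends at $l-1$. This is a discrete form of the bounded lower oscillation of $\log(1/|x|)$ [17].

Let $d_i=-\sum_{j\le i}v_j$. Define points and slopes by
$$x_1=0,\qquad x_{i+1}-x_i=e_0+d_i/a,\qquad\theta_i=u_ie_0+av_i,$$
where
$$u_i=2i-\sum_{j\le i}\|v_j\|^2-\langle v_i,d_i\rangle-\bar u$$
and $\bar u$ is chosen so that $\sum_iu_i=0$. Then $u_{i+1}-u_i=2-\langle v_{i+1}-v_i,d_i\rangle$, and so
$$\langle\theta_{i+1}-\theta_i,\ x_{i+1}-x_i\rangle=2.\tag{7}$$
Choose the biases so that $(s_i-s_{i+1})(x_i)=1$. By (7), we also have $(s_{i+1}-s_i)(x_{i+1})=1$. Writing $f_i=s_i(x_i)$, we obtain
$$x_{j+1}-2x_j+x_{j-1}=-v_j/a,\qquad f_{j+1}-2f_j+f_{j-1}=2-\|v_j\|^2.\tag{8}$$

Fix $l$. The sequence $f_j-s_l(x_j)$ equals $0$ at $j=l$ and $1$ at $j=l\pm1$. By (8), its second differences are $2-\langle v_j,v_j-v_l\rangle$. By (6), it therefore increases by at least $1$ at each step away from $l$. Hence
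$$s_l(x_i)\le f_i-1\qquad\text{for all }l\ne i.\tag{9}$$

**Step 2: the data.** Divide the blocks into $m'$ groups of $n$. Chain cluster $i$ consists of $n$ copies of its center $\bar x_i=x_i+\varepsilon f_ie_*$, with one exception. If $i=i_k$ and block $k$ is in group $h$, replace one copy by the stray
$$y_i=\bar x_i+\rho(e'_h-e_k).$$
For the other indices, write $y_i=\bar x_i$.

For each group $h$, add a donor cluster with center and points
$$\nu_h=\sum_{k\in\text{group }h}\frac{R-b_{i_k}}{aT}\,e_k,\qquad\nu_h+re_k\quad(k\in\text{group }h),$$
where $R$ is sufficiently large.

All radii are at most $r$, since $\sqrt2\rho\le r$. Chain centers differ by at least $1$ along $e_0$, and each donor is far from all other clusters. Finally, $1/(Kr)\ge T/4\ge\max(S,2)$, so the data are $\max(S,2)$-separated.

**Step 3: an inexpensive wrong partition.** Keep the $M$ chain scores, and add one collector for each group, with score
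$$s'_h(z)=\langle e_*,z\rangle/\varepsilon+2\langle e'_h,z\rangle/\rho-1.$$
Every point has a label that wins by at least $1$:

- At $\bar x_i$, chain label $i$ scores $f_i$. The collectors score $f_i-1$, and (9) bounds the other chain labels.
- At a stray $y_i$ of group $h$, collector $h$ scores $f_i+1$ and the other collectors score $f_i-1$. The chain labels score at most $f_i$, because their slopes along $e_1,\dots,e_m$ are nonnegative.
- At $\nu_h+re_k$, tip label $i_k$ scores $R+1$, and the other tips of the group score $R$. Every remaining score is an affine function of $R$ with coefficient less than $1$, so it is below $R$ for large $R$.

Each collector receives $n$ strays. Each tip label loses one point and gains one. The partition is thus balanced. With $\theta$ denoting the chain slopes only,
$$V_{\min}\le\|\theta\|^2+m'(\varepsilon^{-2}+4\rho^{-2})=\|\theta\|^2+O(mK^2/\ell^2).\tag{10}$$

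**Step 4: the correct partition costs more.** Put $\alpha_i=-\sum_{j\le i}u_j$, so that $\alpha_0=\alpha_M=0$. We have $\sum_j\|v_j\|^2\le2K/\ell^2$ and $|\langle v_i,d_i\rangle|\le2\ell T^2$. Thus $u_i=2i-M-1+O(K/\ell^2)$, with error terms that sum to zero. Summing from the nearer end of the chain gives
$$\alpha_i=i(M-i)\big(1+O(\ell^{-2})\big)\ge0.\tag{11}$$
In particular, $\alpha_i=a^2(1+O(\ell^{-2}))$ in and next to the blocks.

For a sequence $w=(w_1,\dots,w_M)$, define
$$(Lw)_i=\alpha_{i-1}(w_i-w_{i-1})-\alpha_i(w_{i+1}-w_i).$$
Let $\theta'$ be the chain slopes of a classifier attaining $V^*$. Adding its margin constraints at $y_i$ and $y_{i+1}$ shows that
$$\langle\theta',Ly\rangle=\sum_i\alpha_i\langle\theta'_{i+1}-\theta'_i,\ y_{i+1}-y_i\rangle\ge2\sum_i\alpha_i.$$
Since $\|\theta'\|^2\ge2\langle\theta',Ly\rangle-\|Ly\|^2$, it follows that
$$V^*\ge\|\theta\|^2+2\Big(2\sum_i\alpha_i-\langle\theta,Ly\rangle\Big)-\|Ly-\theta\|^2.\tag{12}$$

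By (7), $\langle\theta,Lx\rangle=2\sum_i\alpha_i$. The chain slopes are orthogonal to $e_*$ and to every $e'_h$, so only the displacements $-\rho e_k$ contribute to the bracket in (12). That bracket equals
$$\rho a\big(T-\sqrt{\log(\ell/2)}\big)\sum_{k=1}^m(\alpha_{i_k-1}+\alpha_{i_k})=\Omega\Big(\frac{mK^2}{\ell T}\Big).$$
Appendix C shows that
$$\|Ly-\theta\|^2=O(mK^2/\ell^2).\tag{13}$$
For large $\ell$, (10), (12) and (13) give
$$V^*-V_{\min}=\Omega\Big(\frac{mK^2}{\ell T}\Big)\ge\frac{K^3}{\ell^5}.\tag{14}$$

**Step 5: many clusters are broken.** Take any maximum margin partition, with a classifier attaining its cost. Suppose that it breaks $\beta K$ clusters. By (14), $\beta>0$.

Put $\Lambda=5\beta^{-1/3}$, and now call a label light if its slope has norm at most $\Lambda K$. Since $V_{\min}\le25K^3$, some label is light, and at most $\beta^{2/3}K$ labels are not. Let $B$ index the broken clusters together with the unbroken ones whose label is not light. Then $|B|\le2\beta^{2/3}K$.

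Give each cluster in $B$ the light label of highest score at its center, and let the others keep their labels. Proposition 2 applies with $\eta=1+\Lambda\le6\beta^{-1/3}$, because $2\Lambda Kr\le\Lambda$. No unbroken cluster receives a larger slope than it had, so $\|\vartheta\|^2\le V_{\min}+\beta\Lambda^2K^3$. Hence
$$\sqrt{V^*}\le\sqrt{V_{\min}+25\beta^{1/3}K^3}+60\beta^{1/3}K^{3/2},$$
and $V^*-V_{\min}=O(\beta^{1/3}K^3)$. Comparing with (14) gives $\beta=\Omega(\ell^{-15})$.

Under any matching of labels to clusters, each broken cluster has a misassigned point. Thus
$$1-{\rm ACC}\ge\beta/n=\Omega(\ell^{-23}),$$
which is at least $e^{-c_2S^2}$ for a suitable $c_2$. Proposition 1 completes the proof. ∎

## 5 Other weights and other regularizers

We now ask whether a different weight or penalty could restore the link at a separation of smaller order than $K$. Call $\Psi:(\mathbb R^d)^K\to\mathbb R\cup\{\infty\}$ *admissible* if it is convex, finite somewhere, invariant under permutations of the labels, and invariant under applying one orthogonal map to all the slopes. Examples include $\lambda\|\theta\|^2$, the group lasso, the nuclear and spectral norms, and hard constraints on any of these.

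Let $m$ be even, let $K>8m^3$ be a multiple of $m$, and put $r=m^3/K$. Consider the planar clusters
$$C_k=(k,0)+\frac rm\,Z^2,\qquad Z=\Big\{-\frac{m-1}2,\ -\frac{m-3}2,\ \dots,\ \frac{m-1}2\Big\}.\tag{15}$$
They are identical square grids, with covariance proportional to the identity. The data are $S$-separated with $S=m^{-3}$.

**Proposition 5.** *On the data (15), for every admissible $\Psi$, every maximizer of $J(P)-\Psi(\theta)$ satisfies*
$${\rm ACC}(P)=O(m^{-1/6})=O(S^{1/18}).$$
*If $m$ is a sufficiently large constant, then for all prototypes $\nu_k$ the loss $\frac1N\sum_{i,k}p_k(z_i)\|z_i-\nu_k\|^2$ is $\Omega(K^2)$ times the K-means optimum.*

The constants do not depend on $\Psi$, which may therefore be chosen after seeing the data. The proof compares a maximizer with a classifier that groups the points by rows. It controls the penalty by the averaging argument of majorization theory [18].

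*Proof.* Take a maximizer, with accuracy $A$ and deficit $D$. Number the labels so that label $k$ is matched to $C_k$. Let $a_k$ be the horizontal component of $\theta_k$, let $\bar a$ be a median of these numbers, and put
$$\sigma=\frac1K\sum_k|a_k-\bar a|,\qquad g=\frac{m\sigma}{3K}.$$

**Step 1: slopes that cost no more.** Averaging $\theta$ with its reflection in the horizontal axis removes the vertical components. Next, sort the $a_k$ and average them with their negatives in reverse order. Then average over permutations within the upper half and within the lower half. The result has $K/2$ horizontal slopes equal to $\sigma$ and $K/2$ equal to $-\sigma$. None of these operations increases $\Psi$.

The permutations of this last vector are the vertices of $\{w\in\mathbb R^K:\sum_kw_k=0,\ \|w\|_\infty\le\sigma\}$. A quarter turn gives the same set of vertical slopes. By convexity, $\Psi(\theta')\le\Psi(\theta)$ whenever $\sum_k\theta'_k=0$, the horizontal components of $\theta'$ are at most $2\sigma/3$ in absolute value, and the vertical ones are at most $\sigma/3$.

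**Step 2: a competitor.** Index $K$ labels by $(j,\zeta)\in\{1,\dots,K/m\}\times Z$. At a point $(x,y)$, use the scores
$$\phi_j(x)+g\,(2\zeta my/r-\zeta^2),\qquad\phi_{j+1}(x)-\phi_j(x)=4g\,(x-jm-\tfrac12),$$
where the $\phi_j$ are affine with slopes summing to zero. The horizontal slopes are bounded by $2gK/m=2\sigma/3$, and the vertical ones by $gm^2/r=\sigma/3$. By Step 1 and optimality, $D$ is at most the deficit of this classifier.

Assign to label $(j,\zeta)$ the row $\zeta$ of clusters $(j-1)m+1,\dots,jm$. This partition is balanced. At each point, a label whose index is at $\ell_1$ distance $t$ from that of the assigned label scores at least $gt$ less. There are at most $4t$ such labels. For $g\ge1$, each posterior thus has entropy at most $\sum_{t\ge1}4t(1+gt)e^{-gt}$, and each label has mass at most $(1+\sum_{t\ge1}4te^{-gt})/K$. By (2),
$$D=O(e^{-g/2})\qquad\text{if }g\ge1.\tag{16}$$

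**Step 3: accuracy forces a larger deficit.** Suppose that $A^6m$ exceeds a large absolute constant. Call $z\in C_k$ *good* if
$$p_k(z)\ge A/4,\qquad1-\|p(z)\|^2\le4D/A,\qquad|a_k-\bar a|\le4\sigma/A.$$
By (2) and Markov's inequality, the points failing any one condition contribute at most $A/4$ to the accuracy. At least a fraction $A/4$ of the points is therefore good. Hence, for some grid offset $\omega$, at least $AK/4$ of the points $z^k=(k,0)+\omega$ are good.

For these indices, the numbers $a_k+8\sigma k/(AK)$ lie in an interval of length $16\sigma/A$. Sort them, and form consecutive groups of size $\tau=\lceil12/A\rceil+1$. There are $\Omega(A^2K)$ full groups, so one of them has spread $O(\sigma/(A^3K))$. Applying $4uw\le(u+w)^2$, we find that all $j,k$ in this group satisfy
$$(a_j-a_k)(j-k)\le E:=\frac{c_3\,g}{A^5m}$$
for an absolute constant $c_3$. This also holds if $\sigma=0$. For distinct $j,k$ in the group, the softmax formula gives
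$$p_j(z^k)\,p_k(z^j)=p_j(z^j)\,p_k(z^k)\,e^{-(a_j-a_k)(j-k)},$$
and hence
$$p_j(z^k)+p_k(z^j)\ge\tfrac12Ae^{-E/2}.\tag{17}$$

Summed over all pairs in the group, the left side is at most $\tau$. Thus $e^{E/2}\ge(\tau-1)A/4\ge3$, and $E\ge2$. Next, apply (17) to a single pair, using $1-\|p(z^k)\|^2\ge2p_k(z^k)p_j(z^k)$ and the same bound at $z^j$. Since both points are good,
$$D\ge\tfrac1{32}A^3e^{-E/2}.\tag{18}$$

Write $\Lambda=A^6m/c_3$, so that $g=\Lambda E/A\ge1$. Then (16) and (18) imply
$$\Lambda/A-1\le(g-E)/2\le3\log(1/A)+O(1),$$
which is impossible for large $\Lambda$. Therefore $A=O(m^{-1/6})$.

**Step 4: the K-means loss.** Fix $m$ so that $A\le1/2$. Attach each label to the cluster whose center is nearest to its prototype. Let $\delta$ be the average posterior mass that the points put on labels attached to other clusters.

At most $\delta K$ clusters have no attached label, so at most $\delta K$ have several. Matching each remaining cluster to its label gives $A\ge1-2\delta$, and so $\delta\ge1/4$. This mass lies at distance at least $1/2-r>1/4$ from its prototypes. The loss is thus at least $1/64$, whereas the optimum is at most $r^2=m^6/K^2$. ∎

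## 6 Conclusion

Balance and a constant separation do not suffice to link the regularized mutual information with K-means. Under weak regularization, the two models agree on almost all points once $\Delta/r$ is much larger than $K$, and on all points at order $K\sqrt{\log K}$. The worst-case error between these scales is $\exp(-\Theta(S^2))$. No admissible regularizer guarantees accurate posteriors below the first scale, so the usual $L_2$ penalty already achieves the best order.

Some questions remain. Propositions 3 and 4 concern small $\lambda$, where the meaning of small depends on the data. They do not exclude that a tuned weight lowers the error between the two scales. The construction of Proposition 4 has dimension growing with $K$, and we do not know whether the factor $\sqrt{\log K}$ is needed in fixed dimension. Proposition 5 concerns soft assignments, and it constrains the hard labels only at points where the classifier is confident.

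## Appendix A

This appendix shows that K-means recovers the clusters when $r<1/8$. Let $W_k\le nr^2$ be the sum of squared distances from the points of $C_k$ to their mean. Take any $K$ prototypes, and consider the disjoint open balls of radius $1/2$ around the centers. A prototype outside ball $k$ is at distance more than $3r$ from $C_k$.

If ball $k$ contains no prototype, $C_k$ costs at least $n(1/2-r)^2>W_k+nr^2$. If it contains several, $C_k$ costs at least $0\ge W_k-nr^2$, and such balls are no more numerous than the empty ones.

Suppose that ball $k$ contains exactly one prototype. If it is within $2r$ of $\mu_k$, it serves all of $C_k$, at cost at least $W_k$. Otherwise, each point of $C_k$ costs more than $r^2$.

The total is therefore at least $\sum_kW_k$. Equality requires one prototype within $2r$ of each center, and the partition is then $C_1,\dots,C_K$.

## Appendix B

This appendix proves (6). Suppose first that $l$ and $X$ lie in one block, with $l$ at distance $p$ from the tip. The vectors of a block are nonnegative multiples of one unit vector. So, for $j$ at distance $p'$ from the tip,
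$$\langle v_j,v_j-v_l\rangle\le\big(\|v_j\|^2-\|v_l\|^2\big)_+=\Big(\log\frac{1+p}{1+p'}\Big)_+.$$
These bounds vanish if $X$ runs away from the tip. Otherwise, the first $p$ of them are $\log\frac{p+1}p,\dots,\log\frac{p+1}1$. They increase, and their sum is
$$\log\frac{(p+1)^p}{p!}=\sum_{i=1}^pi\log\Big(1+\frac1i\Big)\le p.$$
By symmetry, those beyond the tip also sum to at most $p$. The total over $X$ is thus at most $|X|$ if $|X|\le p$, and at most $2p\le2|X|$ otherwise.

In general, split $X$ along the blocks. Indices outside the blocks contribute zero. In a block that does not contain $l$, every $v_j$ is orthogonal to $v_l$, and $X$ enters through an end index $l'$ with $v_{l'}=0$. Replacing $l$ by $l'$ leaves these terms unchanged, and the first case applies.

## Appendix C

This appendix proves (13). Write $y=x+\varepsilon fe_*+\xi$, where $\xi$ holds the displacements of the strays. Extend sequences linearly at both ends of the chain. Since $\alpha_{i-1}-\alpha_i=u_i$,
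$$(Lw)_i=-\alpha_{i-1}(w_{i+1}-2w_i+w_{i-1})+u_i(w_{i+1}-w_i).$$
We treat the three parts of $y$ in turn, using $\alpha_i=O(K^2)$ and $u_i=O(K)$.

By (8),
$$(Lx-\theta)_i=(\alpha_{i-1}/a-a)\,v_i+u_id_i/a.$$
In the blocks, the coefficient of $v_i$ is $O(K/\ell^2)$, by (11). Also, $\|d_i\|^2\le m(2\ell T)^2$. Since $K\ge\ell^{12}$,
$$\|Lx-\theta\|^2=O(mK^2/\ell^3+mK\ell^2T^2)=O(mK^2/\ell^2).$$

Next, $f_{i+1}-f_i=1+u_i+\langle v_i,d_i\rangle=O(K)$, and the second differences of $f$ are $O(T^2)$ by (8). Hence $(Lf)_i=O(K^2T^2)$, and
$$\varepsilon^2\|Lf\|^2=O(K^3T^4/\ell^6)=O(mK^2/\ell^2).$$

Finally, the operator norm of $L$ is at most $4\max_i\alpha_i=O(K^2)$, and $\|\xi\|^2=2m\rho^2$. So $\|L\xi\|^2=O(mK^2/\ell^2)$. The triangle inequality gives (13).
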